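\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Two Queues with Delayed Information Can Be Chaotic\\ If and Only If Their Service Rates Differ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluid model of two queues in which customers make a multinomial logit choice from delayed queue lengths, and each queue has its own parameters. If the service rates are equal, the Poincar\'e--Bendixson theorem of Mallet-Paret and Sell rules out chaos. We prove that for every pair of unequal service rates, however close, there are large arrival rates, unequal preferences and a positive-measure set of delays for which the model has a chaotic attractor. The attractor has positive entropy, and each of its ergodic measures has a positive Lyapunov exponent. Its open basin therefore contains no stable limit cycle. The basin does contain a segment of constant initial functions, most of which have a positive exponent. If the ratio of the service rates is small enough, the queues can be identical in every other respect. The proof combines an asymptotic analysis of bursts of arrivals with a theorem of Benedicks--Carleson type for $C^2$-small perturbations of the quadratic family in a Banach space.
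\end{abstract}

\section{Introduction}

Customers who choose between two lines often act on old information, because the announcement lags or because they must travel after choosing. They then crowd into a line that is no longer the shorter one, and the queue lengths oscillate. A manager would like to know whether this oscillation at least settles into a regular cycle that can be forecast and planned for.

For identical queues, Pender, Rand and Wesson \cite{PRW} located the critical delay at which oscillations begin, and Novitzky et al.\ \cite{NPRW} approximated their amplitude. Doldo, Pender and Rand \cite{DPR} allowed the two queues to differ in arrival rate, service rate, sensitivity and preference. For small differences, they approximated the equilibrium, the critical delay and the amplitude of the limit cycle. In these results asymmetry changes the numbers, but the outcome is still an equilibrium or a limit cycle.

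We show that exactly one of the four asymmetries can produce chaos. Differences in arrival rate, sensitivity and preference never do so on their own. Any difference in service rate does, for suitable values of the other parameters. The mechanism is as follows. When one queue is strongly preferred, the other receives its customers in short bursts. The size of a burst is exponential in the speed at which the gap between the two queues was closing just before it. With equal service rates, this speed is essentially the same in every cycle. With unequal rates, it depends on how the gap is divided between the queues, and hence on earlier bursts.

The feedback in this model is monotone. In contrast, chaos in a scalar equation with one constant delay requires non-monotone feedback \cite{MPS}; see \cite{LW,MG} for results of that kind. A chaotic invariant set alone would also not answer the manager's question, since it can coexist with a stable cycle that attracts the solutions around it. Benedicks and Carleson \cite{BC} overcame this difficulty for the H\'enon map. Their theorem has been extended to H\'enon-like families \cite{MV}, to higher finite dimensions \cite{V,WY} and to planar endomorphisms \cite{T,B1}, and it has been applied to parabolic equations through center manifolds \cite{LWY}. We have no finite-dimensional reduction for the queueing model, and we know of no published version of the theorem that applies without one. We therefore prove the version that we need.

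\subsection{Main Contributions of Paper}

\begin{itemize}
\item For given service rates, we prove that the two-queue model has a chaotic attractor for some choice of the other parameters if and only if the service rates differ (Theorems \ref{equal} and \ref{main}). When they differ, this occurs on a set of delays of positive measure.
\item In a large-burst limit, we show that the map from one burst to the next converges to $x\mapsto x+re^x-e^{2x}$, whatever the two unequal service rates are (Theorem \ref{return}).
\item For $C^2$-small perturbations of the quadratic family in any Banach space, we prove that there is a positive-measure set of parameters at which all ergodic measures have uniformly positive Lyapunov exponent (Theorem \ref{henon}). The maps need not be invertible.
\end{itemize}

\subsection{Organization of Paper}

Section \ref{s2} introduces the model and states the main theorem. Section \ref{s3} computes the return map, and Section \ref{s4} finds the quadratic family inside it. Section \ref{s5}, which is independent of the others, treats H\'enon-like maps in Banach spaces. Section \ref{s6} proves the main theorem, and Section \ref{s7} lists open questions.

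\section{Asymmetric Queueing Model}\label{s2}

The model of \cite{DPR} is
\begin{equation}\label{model}
\dot q_i(t)=\lambda_i\,\frac{\exp(\alpha_i-\theta_iq_i(t-\Delta))}{\sum_{j=1}^2\exp(\alpha_j-\theta_jq_j(t-\Delta))}-\mu_iq_i(t),\qquad i=1,2.
\end{equation}
The arrival rates $\lambda_i$, service rates $\mu_i$, sensitivities $\theta_i$ and delay $\Delta$ are positive, and the preferences $\alpha_i$ are real. The equations define a semiflow $S_t$ on $\mathcal C=C([-\Delta,0],\mathbb R^2)$ whose orbits are bounded. The \emph{Lyapunov exponent} of $\phi\in\mathcal C$ is $\liminf_{t\to\infty}t^{-1}\log\|DS_t(\phi)\|$. The exponent of an ergodic measure is the almost sure value of this quantity.

\begin{definition}
A \emph{chaotic attractor} is a compact invariant set $\Lambda\subset\mathcal C$ of solutions with positive queue lengths, which attracts every point of an open, forward invariant set $U\supset\Lambda$, and which has the following properties for some $\chi>0$.
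\begin{itemize}
\item[(A)] The semiflow has positive topological entropy on $\Lambda$.
\item[(B)] Every ergodic invariant probability measure on $\Lambda$ has Lyapunov exponent at least $\chi$. In particular, every periodic solution in $U$ is linearly unstable.
\item[(C)] $U$ contains a line segment of positive constant initial functions, at least $99\%$ of which, by length, have Lyapunov exponent at least $\chi$.
\end{itemize}
\end{definition}

The first half of the dichotomy is a direct consequence of \cite{MPS}.

\begin{theorem}\label{equal}
If $\mu_1=\mu_2$, then every $\omega$-limit set of \eqref{model} is a periodic orbit or consists of solutions that tend to the equilibrium as $t\to\pm\infty$. Every compact invariant set has zero topological entropy.
\end{theorem}

\begin{proof}
Let $\mu$ be the common rate. Use the affine coordinates $V=q_1/\lambda_1+q_2/\lambda_2$ and $y=\alpha_1-\alpha_2-\theta_1q_1+\theta_2q_2$. Then $\dot V=1-\mu V$ and
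\[
\dot y(t)=-\mu(y(t)-\alpha_1+\alpha_2)+\lambda_2\theta_2-(\lambda_1\theta_1+\lambda_2\theta_2)\frac{e^{y(t-\Delta)}}{1+e^{y(t-\Delta)}}.
\]
This scalar equation has one equilibrium, and its right side has a strictly negative derivative in the delayed variable. For such equations, the $\omega$-limit set of a bounded solution is a periodic orbit or consists of solutions whose $\alpha$- and $\omega$-limit sets are equilibria \cite[Theorem 2.1]{MPS}. By Poincar\'e recurrence, every ergodic measure lives on the equilibrium or on a periodic orbit. The variational principle gives zero entropy.
\end{proof}

The second half is our main result.

\begin{theorem}\label{main}
Fix $\theta_1,\theta_2>0$ and a positive value of the ratio $\lambda_1/\lambda_2$.
\begin{itemize}
\item[(a)] For every $\mu_1\ne\mu_2$, there are arrival rates with this ratio, preferences $\alpha_1,\alpha_2$, and a set of delays $\Delta$ of positive Lebesgue measure for which \eqref{model} has a chaotic attractor.
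\item[(b)] If $\mu_1/\mu_2$ is sufficiently small, then (a) holds with $\alpha_1=\alpha_2$.
\end{itemize}
\end{theorem}

We may take $\lambda_1=\lambda_2$ and $\theta_1=\theta_2$. Part (a) then gives chaos with arbitrarily close service rates, and part (b) gives chaos when service is the only asymmetry. The arrival rates in our construction are very large, and in part (a) so is the difference in preferences. The theorem therefore concerns a different regime from the small perturbations in \cite{DPR}.

\section{Asymptotic Analysis of the Return Map}\label{s3}

In this section we follow a solution through one burst and the long wait after it. Reductions of spiking delay equations to maps are a familiar tool in laser dynamics \cite{GK}. Here we need convergence with two derivatives.

\subsection{Change of Variables}

Label the queues so that $\rho=\mu_1/\mu_2<1$. Write $\Delta=\xi\Delta_0$, where $\Delta_0$ is a reference delay, and set
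\begin{gather*}
\varepsilon_0=\mu_2\Delta_0,\quad \varepsilon=\xi\varepsilon_0,\quad b=(\lambda_1\theta_1+\lambda_2\theta_2)\Delta_0,\quad \beta=\lambda_2\theta_2\Delta_0/b,\quad\gamma=(1-\rho)\beta,\\
A_1=\theta_1q_1,\qquad A_2=\theta_2(\lambda_2/\mu_2-q_2),\qquad h=\alpha_1-\alpha_2+\beta b/\varepsilon_0+\log b .
\end{gather*}
Then $Y=h-A_1-A_2$ equals $y+\log b$. With $\Delta$ as the unit of time, $\dot A_1=(1-\beta)u-\rho\varepsilon A_1$ and $\dot A_2=\beta u-\varepsilon A_2$, where
\[
u(t)=\xi g(Y(t-1)),\qquad g(Y)=\frac{e^Y}{1+\nu e^Y},\qquad\nu=1/b.
\]
Define $P=\rho\varepsilon h+(1-\rho)\varepsilon A_2$, and define $H$ by
\begin{equation}\label{defH}
\rho\varepsilon_0h=(1-\gamma)H.
\end{equation}
Then $(Y,P)$ are affine coordinates on the $(q_1,q_2)$-plane, and
\begin{equation}\label{YP}
\dot Y=P-\rho\varepsilon Y-u,\qquad \dot P=\varepsilon\big((1-\gamma)\xi H-P+\gamma u\big).
\end{equation}
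We study \eqref{YP} for large $H$, with $\beta\in(0,1)$ fixed. We put $k_1=1-\gamma$ and $k_2=\frac12\beta(1-\beta)(1-\rho)^2$, and choose
\begin{equation}\label{scal}
\varepsilon_0=\sqrt{H/k_2}\;e^{-H},\qquad \xi=1+\frac{r\sqrt{k_2}}{k_1\sqrt H},\qquad 0\le\nu\le e^{-H^2}.
\end{equation}
The parameter $r$ is thus an affine function of the delay. The assumption $\mu_1\neq\mu_2$ enters through $k_2>0$.

\subsection{The Limiting Map}

Call the flow of \eqref{YP} with $u=0$ the \emph{free flow}. Let $\mathcal L$ be the line of points that the free flow carries to $Y=0$ in time $H$. Parametrize $\mathcal L$ by the value $x$ of $P-H$ at that moment.

Start a solution on $\mathcal L$ at time $-H$. Its future is determined by $x$ and by the input during the next unit of time, which we write as
\[
u(-H+t)=e^{-H^2/4}w(t),\qquad w\in C[0,1].
\]
Let $R_r(x,w)$ be the corresponding pair at the first time after $t=3$ at which the solution is again on $\mathcal L$.

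\begin{theorem}\label{return}
Fix $\rho_0<1$ and a compact rectangle of pairs $(r,x)$, and let $\|w\|\le1$. For large $H$, the map $R_r$ is defined and the return to $\mathcal L$ is transversal. As $H\to\infty$,
\[
R_r(x,w)\to(f_r(x),0),\qquad f_r(x)=x+re^x-e^{2x}.
\]
The convergence is in the $C^2$ norm in $(r,x,w)$, uniformly in $\rho\in[0,\rho_0]$ and $\nu\in[0,e^{-H^2}]$.
\end{theorem}

\begin{proof}
We work on a slightly larger rectangle, with $\|w\|\le2$. Let $s=H+x$, and let $K$ denote constants independent of $H$. Steps 1 and 2 hold for real $(r,x)$. They also hold for $w=0$ and complex $(r,x)$ within distance $1/10$ of the rectangle.

\emph{Step 1: the burst.} For $|\varepsilon t|\le1$, the linearized free flow carries the impulse $(-1,\varepsilon\gamma)$ in time $t$ to $(-1+O(|\varepsilon t|),\varepsilon\gamma e^{-\varepsilon t})$. Hence
\begin{equation}\label{voc}
Y(t)=st-\int_{-H}^t(1+O(\varepsilon H))\,u(t')\,dt'+O(\varepsilon H^3),\qquad -H\le t\le3.
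\end{equation}
Induction over unit time steps gives $Y(t)=st+O(1/H)$ on $[-H,1]$. Substituting this into \eqref{voc} gives, on $[0,2]$,
\[
Y(t)=st-z(t)(1+O(H^{-1/2}))+O(\varepsilon H^3),\qquad z(t)=e^{s(t-1)}/s.
\]
Here $|\arg z|\le0.11$ and $e^{st}dt=e^s\,dz$. Also $z(0)=O(e^{-H})$ and $|z(2)|\to\infty$. Therefore
\[
\int_1^3u\,dt=e^s\int e^{-z}dz+O(H^{-1/2})|e^s|\int(1+|z|)e^{-|z|/2}\,d|z|.
\]
The input before time $1$ has integral $O(1/H)$. So
\[
M:=\int_{-H}^3u\,dt=e^s(1+O(H^{-1/2})),\qquad \int_{-H}^3|u|\,dt\le K|M|.
\]

\emph{Step 2: free motion after the burst.} Consider the free solution that agrees with $(Y,P)$ at time $3$. At time $0$, its coordinates are $-M(1+O(\varepsilon H))$ and $s+\gamma\varepsilon M(1+O(\varepsilon H))$. Put
\[
\kappa=\frac{\varepsilon M}{\xi H}=\frac{e^x(1+O(H^{-1/2}))}{\sqrt{k_2H}},\qquad \zeta=1-\frac{s}{\xi H}=\frac{r\sqrt{k_2}}{k_1\sqrt H}+O(1/H).
\]
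In the variables $\tau=\varepsilon t$, $\hat Y=\varepsilon Y/(\xi H)$ and $p=P/(\xi H)$, the free flow is $\hat Y'=p-\rho\hat Y$, $p'=1-\gamma-p$. Up to $O(\varepsilon H)$, the initial values are $-\kappa$ and $1-\zeta+\gamma\kappa$. Thus $p(\tau)=1-\gamma+(\gamma-\zeta+\gamma\kappa)e^{-\tau}$, and $\hat Y$ vanishes when $\int_0^\tau e^{\rho t}p(t)\,dt=\kappa$. The analytic implicit function theorem gives
\begin{align*}
\tau&=\kappa+\kappa\zeta-\tfrac12(\rho+\gamma)\kappa^2+O(H^{-3/2}),\\
p(\tau)&=1-\zeta+k_1\kappa\zeta-k_2\kappa^2+O(H^{-3/2}),
\end{align*}
where we used $k_2=\frac12\gamma(1-\rho-\gamma)$. The value of $P-H$ at this moment is therefore $f_r(x)+O(H^{-1/2})$.

For $w=0$, call this value $\tilde f(r,x)$. It is holomorphic, so Cauchy's estimates give $\tilde f\to f_r(x)$ with all derivatives.

\emph{Step 3: the wait.} From now on the data are real. By \eqref{voc} and Step 1, $Y\le-e^H/(KH)$ on $[2,3]$. After time $3$, the free solution of Step 2 rises at speed $H(1+o(1))$. It crosses $\mathcal L$ transversally at a time $T\le e^{2H}$, and until time $T+1$ it stays below $-\frac23H^2$.

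As long as $Y\le-H^2/2$ on $[2,t-1]$, we have $u\le2e^{-H^2/2}$ on $[3,t]$. The true solution is then within $e^{-H^2/3}$ of the free one, so the bound on $Y$ persists until time $T+1$. Consequently $R_r$ is defined, its second component has norm at most $2e^{-H^2/4}$, and the first component of $R_r(x,0)$ is $\tilde f+O(e^{-H^2/4})$.

\emph{Step 4: derivatives.} Every derivative of the solution with respect to $(r,x,w)$ solves the variational equation with a forcing term. The forcing is polynomial in lower derivatives, with coefficients bounded by $e^{KH}$. In integrated form, the variational equation for $Y$ has a bounded kernel multiplying the delayed coefficient $\xi g'(Y(t-1))$. This coefficient has integral at most $K$ outside $[1,3]$, and it is at most $e^{KH}$ on $[1,3]$.

Use Gronwall's inequality outside $[1,3]$ and two unit steps inside it. All derivatives of order at most $3$ are then bounded by $e^{KH}$ up to the return. Near the return, the solution has been smoothed by many delay intervals, so the same holds for mixed derivatives involving time. The crossing speed is at least $H/2$, so $\|R\|_{C^3}\le e^{KH}$.

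Since $w$ enters with the factor $e^{-H^2/4}$, we also obtain $\|R-(\tilde f,0)\|_{C^0}\le e^{-H^2/5}$. The interpolation inequality between $C^0$ and $C^3$, applied along lines, gives $\|R-(\tilde f,0)\|_{C^2}\le e^{KH-H^2/15}$ on the original domain.
\end{proof}

\section{Reduction to the Quadratic Family}\label{s4}

Let $Q_a(x)=a-x^2$. We now show that an iterate of $f_r$ is close to this family. This is the standard renormalization near a homoclinic tangency \cite{PT}. Analyticity lets us carry it out without checking transversality.

\begin{theorem}\label{renorm}
For every $\delta>0$, there are an integer $N$, an analytic function $r(a)$ on $[1,2]$ with $r'\ne0$, and an analytic family of charts $\psi_a:[-4,4]\to\mathbb R$ with $0<\max|\psi_a'|\le2\min|\psi_a'|$, such that
\[
\|\psi_a^{-1}\circ f_{r(a)}^N\circ\psi_a-Q_a\|_{C^2}\le\delta\qquad\text{on }\{(a,x)\in[1,2]\times[-2,2]\}.
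\]
The sets $f^j_{r(a)}(\psi_a[-2,2])$, $0<j<N$, are disjoint from $\psi_a[-4,4]$.
\end{theorem}

\begin{proof}
Let $r\ge4$. The map $f_r$ has one fixed point $x_*=\log r$, with multiplier $L=1-r^2$. It has one critical point $x_c$, which is a nondegenerate maximum and lies in $(x_*-\log2,x_*)$. On $J_0=\{|x-x_*|\le\log(4/3)\}$ we have $f_r'\le1-3r^2/8\le-5$. So $f_r(J_0)$ contains $J_0$ and $x_c$, and $x_c$ has a backward orbit in $J_0$ that converges to $x_*$.

Points below $x_*$ move up, and they cannot converge to $x_*$ from below because $L<0$. Hence, at $r=4$, there is $n\ge2$ with $f_r^n(x_c)\ge x_*$. For large $r$ we have $f_r(x_c)\ge r^2/4$, and so $f_r^2(x_c)\le-e^{r^2/4}$. Since $f_r(x)\le x+1$ for $x\le-r$, it follows that $f_r^n(x_c)<x_*$ for large $r$. Thus the analytic function $f_r^n(x_c)-x_*$ has a zero $r_1\ge4$ of some finite order $m$. At $r_1$ the critical point is not periodic, so $(f_{r_1}^n)''(x_c)\ne0$.

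Let $\Phi_r$ be the Poincar\'e function of the fixed point. It is entire, is analytic in $r$, and satisfies $\Phi_r(0)=x_*$, $\Phi_r'(0)=1$ and $\Phi_r(Lz)=f_r(\Phi_r(z))$. For $r$ near $r_1$, the backward orbit gives an analytic $z_r\neq0$ with $\Phi_r(z_r)=x_c$ and $\Phi_r'(z_r)\ne0$. For small $t$, write
\[
f_r^n(\Phi_r(z_r+t))=\Phi_r\big(\omega(r)+B(r,t)t^2\big).
\]
Here $B_0=B(r,0)\ne0$ and $\omega(r)=(r-r_1)^m\omega_1(r)$ with $\omega_1(r_1)\ne0$.

In the chart $\psi(x)=\Phi_r(z_r+t)$ with $t=-x/(L^kB_0)$, the map $f_r^{n+k}$ is
\begin{equation}\label{ren}
x\mapsto a-x^2B(r,t)/B_0,\qquad a=-L^kB_0\,(L^k\omega(r)-z_r).
\end{equation}
Choose the parity of $k$ so that $(-1)^kz_r/\omega_1(r)>0$ at $r_1$. The equation for $a$ is satisfied if
\[
r=r_1+(r^2-1)^{-k/m}\Big(\frac{(-1)^k\big(z_r-aL^{-k}/B_0\big)}{\omega_1(r)}\Big)^{1/m}.
\]
For large $k$ and complex $|a|<10$, the right side is a contraction of a fixed small disc around $r_1$. Its fixed point $r(a)$ is holomorphic, is real for real $a$, and tends to $r_1$ as $k\to\infty$. It has a left inverse by \eqref{ren}, so $r'\ne0$.

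As $k\to\infty$, the map \eqref{ren} converges to $Q_a$ on a complex neighborhood of the domain, and hence in $C^2$. The charts shrink to $x_c$, and their distortion tends to $1$. The intermediate iterates stay close to $J_0$ or to one of the points $f_{r_1}^j(x_c)$, $1\le j\le n$, and hence away from $x_c$. Take $N=n+k$.
\end{proof}

\section{H\'enon-like Maps in Banach Spaces}\label{s5}

The notation of this section is independent of the queueing model. Let $W$ be a Banach space with closed unit ball $\mathcal B$. Give $\mathbb R\times W$ the maximum norm, and put $e=(1,0)$ and $\pi(x,w)=x$. We write $z=(x,w)$.

\begin{theorem}\label{henon}
There are $c>0$ and compact intervals $J\subset(1.9,2)$ and $I\subset(-2,2)$ with the following property. For every $\eta>0$ there is $\delta>0$ such that, if
\[
F_a(x,w)=(Q_a(x),0)+G(a,x,w)\quad\text{on }X=I\times\mathcal B,\qquad\|G\|_{C^2(J\times X)}\le\delta,
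\]
then $F_a$ maps $X$ into its interior, at a positive distance from the boundary, and the following hold for a set of $a\in J$ of positive measure.
\begin{itemize}
\item[(i)] Every ergodic invariant probability measure of $F_a$ has largest Lyapunov exponent at least $c$.
\item[(ii)] Let $\omega:I\to\mathcal B$ be $C^1$ with $|\omega'|\le1$. For all $x$ outside a set of measure at most $\eta|I|$,
\[
\liminf_{n\to\infty} n^{-1}\log|DF_a^n(x,\omega(x))(1,\omega'(x))|\ge4c.
\]
\item[(iii)] Every sequence of the intervals $I_\pm=\pm[0.3,1.2]$ is the itinerary under $F_a^2$ of the first coordinate of some point.
\end{itemize}
\end{theorem}

The overall scheme is that of \cite{BC}: induction on the growth along critical orbits, and exclusion of parameters by a large deviation estimate over essential returns (see also \cite{Ts}). The use of a small family of approximate critical points also goes back to \cite{BC}. In the plane, stronger conclusions are known \cite{B1,B2}. We define critical points only by the growth of a tangent vector, in the spirit of \cite{PR,CLPY}, and we compare two orbits at a time. This avoids constructing invariant curves or tangencies.

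\subsection{The One-Dimensional Input}

We use the following theorem from \cite[Section 2]{BC}; see also \cite[Section 3]{MV}. There is $c\in(0,1/100]$ such that, for every $a_0<2$, a positive-measure set of $a\in(a_0,2)$ satisfies
\begin{equation}\label{CE}
|(Q_a^k)'(a)|\ge e^{32ck}\qquad\text{for all }k\ge0.
\end{equation}

\begin{lemma}\label{oneD}
Suppose that $a$ satisfies \eqref{CE} and is close enough to $2$. Then all partial sums of $\sum_{k\ge0}1/(Q_a^k)'(a)$ lie in $[0.6,1.1]$. For each $0<|x|\le2$, there is $p\ge1$ with
\[
|(Q_a^p)'(x)|>e^{8cp},\qquad |(Q_a^k)'(Q_ax)|>\tfrac13e^{32ck}\quad(0\le k<p).
\]
\end{lemma}

\begin{proof}
At $a=2$ the series is $1-\sum_{k\ge1}4^{-k}$, and \eqref{CE} bounds its tail uniformly. This proves the first claim. For $|x|\ge0.6$, take $p=1$.

For small $|x|$, let $p\le\infty$ be the first time at which the first inequality holds. Put $b_k=|(Q_a^k)'(a)|$ and $\rho_k=|Q_a^k(a-x^2)/Q_a^k(a)-1|$. If $\sum_{j<k}\rho_j\le1/2$, then $|(Q_a^k)'(Q_ax)|\ge b_k/2$ and $\rho_k\le4x^2b_k^2/b_{k+1}$. If also $k+1<p$, then $|x|b_k\le e^{8c(k+1)}$, and so
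\[
\rho_k\le4\min\{x^216^k,\ e^{-16c(k+1)}\}.
\]
These bounds sum to at most $1/2$ when $|x|\le d_1$, for some $d_1=d_1(c)$. By induction, the second inequality holds for all $k<p$. It forces $p<\infty$.

Finally let $d_1\le|x|\le0.6$ and $a=2$, and put $x_k=Q_2^k(x)$. Let $p\ge2$ be the first time with $x_p>-1.5$. Then $x_p<0$, and $|x_k|\ge1.5$ for $1\le k<p$. The identity $|(Q_2^p)'(x)|^2=4^p(4-x_p^2)/(4-x^2)$ gives $|(Q_2^p)'(x)|\ge0.66\cdot2^p$. Both inequalities follow. By compactness they persist for $a$ near $2$.
\end{proof}

Fix a compact set $\mathcal A$ of such parameters with positive measure. Take it inside an interval $J$ so short that one symmetric interval $I\subset(-2,2)$ satisfies $Q_a(I)\subset\operatorname{int}I$ for all $a\in J$. Since $Q_2^2(0.3)<-1.6$ and $Q_2^2(1.2)>1.6$, we may assume that $Q_a^2(0.3)<-1.5$ and $Q_a^2(1.2)>1.5$ on $J$. For small $\delta$, every path whose first coordinate crosses $I_+$ or $I_-$ then has an $F_a^2$-image that crosses both. Nested subpaths give (iii).

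Put $\epsilon=c/48$ and $\beta=1-c/4$. Below, $K$ denotes constants that depend only on $c$. The remaining constants are chosen in the order
\[
d,\quad n_0,\quad n_1,\quad c_1,\quad\vartheta,\quad n_2,\quad\delta.
\]
The $n_i$ are large and the others are small, each in terms of $\eta$ and the preceding ones.

\subsection{Linear Estimates}

Along an orbit $(z_j)$, write $A_j=DF_a(z_j)$ and $A^{t,j}=A_{t-1}\cdots A_j$. Sequences of tangent vectors always satisfy $v_{j+1}=A_jv_j$. Each $A_j$ is within $\delta$ of an operator $v\mapsto t(\pi v)e$ with $|t|\le4$. The same is true of averages of such derivatives. In particular $\|A_j\|\le5$, and $|A_jv|\le\delta|v|$ when $\pi v=0$. Also $|v_{j+1}|=|\pi v_{j+1}|$ whenever $|v_{j+1}|\ge|v_j|$.

Define $|u\wedge v|=\sup|\varphi(u)\varphi'(v)-\varphi(v)\varphi'(u)|$, where the supremum is over functionals of norm at most one. Expanding $\varphi A_j$ and $\varphi'A_j$ gives the first of the inequalities
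\begin{equation}\label{wedge}
|A_ju\wedge A_jv|\le9\delta|u\wedge v|,\qquad \Big|u-\frac{\varphi(u)}{|v|}v\Big|\le\frac{|u\wedge v|}{|v|}.
\end{equation}
The second holds whenever $\|\varphi\|=1$ and $\varphi(v)=|v|$.

\begin{lemma}\label{lin}
Let $\kappa=5^{-1/\epsilon}$.
\begin{itemize}
\item[(a)] Suppose that $|v_0|=1$ and $|v_l|\ge\kappa^l$ for $l\le q$. For every $u_0$ there is a real $t$ with $|u_l-tv_l|\le K(K\delta)^l|u_0\wedge v_0|$ for $0\le l\le q$.
\item[(b)] If $v_j,\dots,v_t$ are nonzero, then $\|A^{t,j}\|\le K|v_t|\,|v_j|^\epsilon/\min_{j\le i\le t}|v_i|^{1+\epsilon}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Normalize $|u_0\wedge v_0|=1$. Take a norming functional $\varphi_l$ of $v_l$ and put $t_l=\varphi_l(u_l)/|v_l|$. By \eqref{wedge}, $|u_l-t_lv_l|\le(9\delta/\kappa)^l$. Applying $\varphi_{l+1}A_l$ gives $|t_{l+1}-t_l|\le(5/\kappa)(9\delta/\kappa^2)^l$. Take $t=t_q$ and use $|v_l|\le5^l$.

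(b) Let $i$ minimize $|v_i|\kappa^{-i}$ on $[j,t]$. Part (a) applies from time $i$ and gives $\|A^{t,i}\|\le K|v_t|/|v_i|$. Minimality gives $\|A^{i,j}\|\le5^{i-j}\le(|v_j|/|v_i|)^\epsilon$.
\end{proof}

Put $D_l=A_l\cdots A_1e$, with $D_0=e$. Suppose that $|v_0|=\pi v_0=1$ and $|D_l|\ge1/4$ for $l\le q$. Since $v_1=-2x_0e+O(\delta)$, Lemma \ref{lin}(a) gives a number $\Theta$ with
\begin{equation}\label{fold}
v_{l+1}=\Theta D_l+\sigma_l,\qquad|\sigma_l|\le(K\delta)^{l+1}\quad(l\le q),\qquad|\Theta+2x_0|\le K\delta.
\end{equation}
We call $\Theta$ a \emph{fold coefficient of order $q$}. It plays the role of $Q_a'(x_0)$. The next lemma shows that it also varies like $Q_a'$.

\begin{lemma}\label{two}
Consider two orbits $z_j,z_j'$, $j\ge-k$, with parameters satisfying $|a-a'|\le h$. Suppose that their tangent vectors satisfy $\pi v_0=\pi v_0'=1$ and $|v_j|,|v_j'|\le1$ for $-k\le j\le0$. Let $\Theta,\Theta'$ be fold coefficients of order $q$, and put $y_j=z_j'-z_j$. Then
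\[
|\Theta'-\Theta+2\pi y_0|\le K\delta(h+|y_0|)+\sum_{j=1}^k(K\delta)^j|y_{-j}|+(K\delta)^{\min(k,q)+1}.
\]
\end{lemma}

\begin{proof}
We have $\|A_j'-A_j\|\le3(h+|y_j|)$. For $j<0$ this gives $|v_{j+1}\wedge v_{j+1}'|\le9\delta|v_j\wedge v_j'|+K(h+|y_j|)$. Hence
\[
|v_0'-v_0|\le2(9\delta)^k+K\sum_{j=1}^k(9\delta)^{j-1}(h+|y_{-j}|).
\]
By \eqref{fold},
\[
\sigma_0'-\sigma_0=-(\Theta'-\Theta+2\pi y_0)e+O\big(\delta(h+|y_0|+|v_0'-v_0|)\big).
\]
Moreover,
\[
\sigma_q'-\sigma_q=A^{q+1,1}(\sigma_0'-\sigma_0)+\sum_{l<q}A^{q+1,l+2}(A_{l+1}'-A_{l+1})\sigma_l'.
\]
Lemma \ref{lin}(b) gives $\|A^{q+1,l+1}\|\le K5^l|D_q|$, and $|y_l|\le6^l(h+|y_0|)$ for $l\ge0$. So the last sum has norm at most $K\delta(h+|y_0|)|D_q|$. The left side has norm at most $2(K\delta)^{q+1}$. Since $A^{q+1,1}e=D_q$, dividing by $|D_q|\ge1/4$ proves the lemma.
\end{proof}

\subsection{Critical Orbits and Blocks}

Let $k=\lfloor\vartheta n\rfloor$. An orbit $(z_j)_{j\ge-2k}$ in $X$ is \emph{$n$-critical} if it carries tangent vectors with
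\[
|v_0|=\pi v_0=1,\qquad|v_j|\le1\quad(-2k\le j\le0),\qquad|v_j|\le e^{cj}\quad(0\le j\le n).
\]
An $n$-critical orbit is $j$-critical for all $j<n$. Our induction hypothesis on the parameter $a$ is
\[
(C_n)\qquad\text{every $n$-critical orbit satisfies }|D_n|\ge\tfrac14e^{4cn}.
\]

For small $\delta$, $(C_n)$ holds for all $a\in\mathcal A$ and $n\le n_2$. Indeed, an $n$-critical orbit then has $|(Q_a^j)'(x_0)|<e^{8cj}$ for $1\le j\le n$. So either $x_0=0$, or the time $p$ in Lemma \ref{oneD} exceeds $n$. In both cases $|(Q_a^n)'(Q_ax_0)|\ge\frac13e^{32cn}$, and $|D_n|$ is close to this derivative.

Fix $c_1\le1/4$. We say that an orbit $(z_t)_{t\ge0}$, with a vector satisfying $|v_0|=\pi v_0=1$, \emph{fails at $n$} if
\begin{equation}\label{fail}
|v_t|\ge c_1e^{4ct}\quad(t<n),\qquad|v_n|<c_1e^{4cn}.
\end{equation}
For orbits of critical values we use this definition with $c_1=1/4$.

Assume that the orbit fails at $n\ge n_0$, that $a\in\mathcal A$, and that $(C_j)$ holds for all $j<n$. We cut the orbit into consecutive blocks, beginning at time $0$. A block that starts at time $m<n$ is defined as follows.
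\begin{itemize}
\item If $|x_m|\ge d$, the block is \emph{short}. Put $g=8c$.
\item If $|x_m|<d$, the block is \emph{long}. Put $g=c$.
\item The length of the block is the first $p\ge1$ with $|v_{m+p}|\ge e^{gp}|v_m|$.
\end{itemize}
If a long block has not ended after $\lfloor cn/4\rfloor$ steps, we cut it off there and stop. Otherwise we stop on reaching a time that is at least $n$. At the start $m$ of each block,
\begin{equation}\label{ladder}
|v_m|=|\pi v_m|\ge1,\qquad|v_j|\le e^{-c(m-j)}|v_m|\quad(j\le m).
\end{equation}

We claim that in every block
\begin{equation}\label{blockD}
|A^{m+1+l,m+1}e|\ge\tfrac14e^{4gl}\qquad(0\le l<p).
\end{equation}
For short blocks, Lemma \ref{oneD} and compactness give \eqref{blockD}, together with a bound $p\le p_d$ that depends only on $d$.

For a long block with $m+p-1<n$, \eqref{fail} gives $c_1e^{4c(m+p-1)}\le5^me^{c(p-1)}$. For any other long block, $m\ge n/2\ge p$. In both cases
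\begin{equation}\label{pm}
p\le K_1(m+1),
\end{equation}
where $K_1$ depends only on $c$ and $c_1$. Take $\vartheta<1/(2K_1)$. By \eqref{ladder}, the orbit seen from time $m$, with the vectors $v_j/\pi v_m$, is then $(p-1)$-critical. So \eqref{blockD} follows from the induction hypothesis.

Each block therefore has a fold coefficient $\Theta$ of order $p-1$. In a block that is not cut off, \eqref{fold} gives $1\le5^{p-1}|\Theta|+(K\delta)^p$, so
\begin{equation}\label{Thlow}
|\Theta|\ge5^{-p}.
\end{equation}
In a short block, $|\Theta|\ge d$. In a long block, $|\Theta|\le3d$, so its length is at least $\frac12\log(1/3d)$; for a block that is cut off, this follows from $n\ge n_0$. Taking $l=p-2$ in \eqref{fold} gives $|\Theta|\le Ke^{-3cp}$.

Define the \emph{depth} of a long block by $r=\min\{\lfloor\log(1/|\Theta|)\rfloor,2p\}$. Then
\begin{equation}\label{depth}
|\Theta|\le e^{-r},\qquad2cp\le r\le2p,\qquad r\ge\log(1/d)-K.
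\end{equation}
If the block is not cut off, then also $|\Theta|\ge e^{-r-1}$, by \eqref{Thlow}.

\begin{lemma}\label{blocks}
The long blocks have total length at least $cn/5$. At the start $m$ of any block,
\[
\Gamma_m:=\sum_{0\le j<i\le m}\frac{|v_j|^{2+\epsilon}}{|v_i|^{1+\epsilon}}\le Kd^{-\beta}|v_m|+K\sum_l|v_{m_l}|e^{(1+3\epsilon)r_l},
\]
where the last sum is over the earlier long blocks, with starts $m_l$ and depths $r_l$.
\end{lemma}

\begin{proof}
Let $P$ be the total length. The first claim is clear if a block is cut off. Otherwise the last block ends at a time $t\in[n,n+P+p_d]$. Then $e^{8c(n-P)}\le|v_t|\le5^{P+p_d}e^{4cn}$, which gives $P\ge cn$ for $n\ge n_0$.

Now consider an earlier block, starting at $m'$. Let $l_0$ be the least integer $l_0\geq0$ with $(K\delta)^{l_0+1}\le|\Theta|/8$. By \eqref{Thlow}, $l_0<p$, and by minimality $5^{l_0}\le K|\Theta|^{-\epsilon}$. For $l_0\le l<p$, \eqref{fold} and \eqref{blockD} give $|v_{m'+1+l}|\ge\frac18|\Theta|e^{4gl}|v_{m'}|$. For $l<l_0$, we lose at most a factor $5^{l_0}$. Thus
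\[
|v_{m'+1+l}|\ge K^{-1}|\Theta|^{1+\epsilon}e^{4gl}|v_{m'}|\qquad(0\le l<p).
\]
On the other hand, \eqref{ladder} and the definition of $p$ give $\sum_{j\le m'+l}|v_j|^{2+\epsilon}\le Ke^{(2+\epsilon)gl}|v_{m'}|^{2+\epsilon}$. The indices $i\in(m',m'+p]$ therefore contribute at most $K|v_{m'}||\Theta|^{-1-3\epsilon}$ to $\Gamma_m$.

For a long block this is the stated term. For a short block, \eqref{Thlow} gives $|v_{m'}|\le|\Theta|^{c/2}|v_{m'+p}|$, so the contribution is at most $Kd^{-\beta}|v_{m'+p}|$. These contributions sum geometrically by \eqref{ladder}.
\end{proof}

\subsection{Comparison of Failing Orbits}

We treat two kinds of families of orbits that fail at $n$. Each is indexed by a set $E\subset\mathbb R$ of diameter at most $4$. All parameters that occur belong to $\mathcal A$ and satisfy $(C_j)$ for $j<n$.

In a \emph{graph family}, $n\ge n_0$ and $a$ is fixed. The orbit with index $s$ has $z_0=(s,\omega(s))$ and $v_0=(1,\omega'(s))$, with $\omega$ as in Theorem \ref{henon}(ii).

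In a \emph{parameter family}, $n>n_2$ and the index is $s=a$. For each $a\in E$ we choose one $n$-critical orbit that violates $(C_n)$. The failing orbit is the orbit of its critical value $z_1$, with time shifted by one and with vectors $D_t$. We require that the chosen critical orbits all lie in one \emph{class}, meaning that any two of them satisfy
\begin{equation}\label{class}
|a-a'|\le10^{-3k},\qquad|z_{-k}-z_{-k}'|\le4\cdot10^{-3k},\qquad k=\lfloor\vartheta n\rfloor.
\end{equation}

At most $10^{7k}$ classes are needed to cover all $n$-critical orbits. To see this, divide $J$ into at most $10^{3k}$ intervals of length at most $10^{-3k}$. As $a$ ranges over one of them, a set of diameter at most $R$, where $R\ge10^{-3k}$, has an image of diameter at most $6R$ in $x$ and $\delta R$ in $w$. This image splits into $6000$ sets of diameter at most $10^{-3}R$. Apply this to the $k$ steps from time $-2k$ to time $-k$, starting with $X$ and $R=4$.

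\begin{lemma}\label{compare}
In either kind of family, let $s,s'\in E$ and $h=|s-s'|$. Let $m<n$ be the start of a block of the orbit $s$. Suppose that
\[
h\Gamma_m\le K_2^{-1},\qquad h\min(|v_m|,|v_m'|)\ge e^{-cn},
\]
where $K_2$ is a sufficiently large constant that depends only on $c$. Then $y_j=z_j'-z_j$ satisfies
\[
|y_j|\le2h|v_j|+\delta^{(j+1)/2}\quad(j\le m),\qquad|\pi y_m|\ge\tfrac12h|v_m|-\delta^{(m+1)/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lin}(b), $\|A^{j,i}\|\le N_i|v_j|$ for $i\le j\le m$, where $N_i=K|v_i|^\epsilon/\min_{i\le l\le m}|v_l|^{1+\epsilon}$. These numbers satisfy
\begin{equation}\label{Ni}
\sum_{i<m}N_{i+1}|v_i|^2\le K\Gamma_m,\qquad N_i\le Kc_1^{-2}e^{-3ci}.
\end{equation}
Taylor's formula gives
\begin{equation}\label{taylor}
y_{j+1}=A_jy_j+(a'-a)e+O\big(\delta|a'-a|+|a'-a|^2+|y_j|^2\big).
\end{equation}

\emph{Graph family.} Here $a'=a$ and $|y_0|=h$. The vector $y_0-(s'-s)v_0$ has first coordinate zero and norm at most $2h$. If $|y_i|\le2h|v_i|$ for $i<j$, then \eqref{Ni} and \eqref{taylor} give
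\[
|y_j-(s'-s)v_j|\le(2\delta N_1+Kh\Gamma_m)h|v_j|\le0.1h|v_j|\qquad(j\ge1).
\]
The lemma follows by induction.

\emph{Parameter family, Step 1: the critical values.} In this step, time $0$ is the critical time, and $v_j$ denotes the vectors of the critical orbit. Write $o(1)$ for quantities that can be made as small as we wish by the choice of $n_2$ and $\delta$. By \eqref{class}, $h=o(1)$. By hypothesis, $h\ge e^{-2n}$, so $(K\delta)^{k-1}=o(h)$.

Let $\Theta,\Theta'$ be fold coefficients of order $n-1$. Criticality and \eqref{fold} give $|\Theta||D_l|\le Ke^{cl}$ for $l<n$. Using $l=n-1$ and $l=m$, we get $|\Theta|\le Ke^{-3cn}$ and $\Theta^2|D_m|\le Ke^{-2cn}$. The same holds for $\Theta'$. Hence $\Theta^2+\Theta'^2=o(h)$.

Put $\tau=\pi y_0$. Let $\bar A_j$ be the average of $DF_a$ on the segment from $z_j$ to $z_j'$, so that $|y_{j+1}-\bar A_jy_j|\le2h$. Transport $v_{-k}$ by the $\bar A_j$ to obtain vectors $\bar v_j$. By \eqref{class}, $|y_j|\le4(0.006)^k$ and $|\bar v_j-v_j|\le12(0.03)^k\le1/2$ for $-k\le j\le0$. Thus $\pi\bar v_0\ge1/2$ and $\frac125^{-j}\le|\bar v_{-j}|\le2$ for $0\le j\le k$.

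By \eqref{wedge}, $|y_{-j}\wedge\bar v_{-j}|\le K(h+(9\delta)^{k-j})$. So $y_{-j}$ is within $K5^j(h+(9\delta)^{k-j})$ of a multiple $t\bar v_{-j}$. Pushing forward $j$ steps and applying $\pi$ bounds $t$, and gives
\begin{equation}\label{past}
|y_{-j}|\le K25^j\big(|\tau|+h+(9\delta)^{k-j}\big)\qquad(0\le j\le k).
\end{equation}
Lemma \ref{two} now gives $|\tau|\le|\Theta|+|\Theta'|+h+(K\delta)^k$. Therefore $\tau^2=o(h)$.

Next, \eqref{taylor} gives $|y_{j+1}\wedge v_{j+1}|\le9\delta|y_j\wedge v_j|+K(h+|y_j|^2)$ for $j<0$. Summing with \eqref{past}, we obtain $|y_0-\tau v_0|\le Kh$. This vector has first coordinate zero, so $A_0$ maps it to a vector of norm $o(h)$. Since $\tau\Theta=o(h)$ and $|y_0|^2=o(h)$,
\begin{equation}\label{cv}
y_1=\tau\sigma_0+(a'-a)e+o(h).
\end{equation}

\emph{Step 2: the forward orbits.} Now shift time, so that \eqref{cv} describes $y_0$ and $v_j=D_j$. The vector $\tau\sigma_0$ evolves to $\tau\sigma_j$, whose norm is at most $|\tau|\delta^{(j+1)/2}$. We also have $x_0=a+o(1)$.

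Choose $i_0$, depending only on $c$, with $\sum_{i>i_0}N_i\le0.01$. For $i\le i_0$ we have $e=v_i/(Q_a^i)'(a)+o(1)$. By Lemma \ref{oneD} and \eqref{Ni},
\[
\Big|\sum_{i=0}^jA^{j,i}e-t_jv_j\Big|\le0.02|v_j|\qquad\text{for some }t_j\in[0.6,1.1].
\]
Suppose that $|y_i-\tau\sigma_i|\le2h|v_i|$ for $i<j$. Then $|y_i|^2\le8h^2|v_i|^2+o(h)$. Summing \eqref{taylor} with \eqref{Ni} gives
\[
|y_j-\tau\sigma_j-(a'-a)t_jv_j|\le(0.02+o(1)+Kh\Gamma_m)h|v_j|\le0.1h|v_j|.
\]
The lemma again follows by induction.
\end{proof}

\begin{proposition}\label{LD}
In either kind of family, $E$ has outer measure at most $4e^{-\gamma n}$, where $\gamma=c^4/120$.
\end{proposition}

\begin{proof}
The \emph{type} of an orbit is the list of the starts $m_i$, lengths $p_i$, depths $r_i$ and integers $S_i=\lfloor\log|v_{m_i}|\rfloor$ of its long blocks. By \eqref{depth}, for small $d$,
\begin{equation}\label{S}
S_{i+1}-S_i\ge cp_i-1\ge cr_i/3.
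\end{equation}
There are at most $4n/\log(1/3d)$ long blocks. The $m_i$, the $S_i$, and the partial sums of the $p_i$ and of the $r_i$ are strictly increasing integer sequences in $[0,4n]$. So the number of types is at most $e^{\epsilon(d)n}$ for $n\ge n_0$, where $\epsilon(d)\to0$ as $d\to0$.

Fix a type, and put $T_i=S_i+(1+4\epsilon)r_i$. Call $i$ \emph{essential} if $T_i>T_j$ for all $j<i$. Suppose that $l$ is essential and $l+1,\dots,j$ are not. Then $T_j\le T_l$, so \eqref{S} gives $\frac c3\sum_{i=l}^jr_i\le2r_l$. With \eqref{depth} and Lemma \ref{blocks}, this yields
\begin{equation}\label{ess}
\sum_{i\text{ essential}}r_i\ge\frac c6\sum_ir_i\ge\frac{c^3n}{15}.
\end{equation}

For essential $i>1$, let $i^-$ be the preceding essential index. For $i=1$, let $i^-$ be the last essential index. If $i>1$ and $j<i$, then $T_j\le T_{i^-}$, and therefore
\[
S_j+(1+3\epsilon)r_j\le T_{i^-}-\frac{\epsilon}{1+4\epsilon}(T_{i^-}-S_j).
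\]
The $S_j$ are distinct integers, so the last sum in Lemma \ref{blocks} is at most $Ke^{T_{i^-}}$. By \eqref{S}, $T_{i^-}\le S_i+\beta r_{i^-}$. By \eqref{depth}, $d^{-\beta}\le Ke^{\beta r_{i^-}}$. Hence, for every essential $i$,
\[
\Gamma_{m_i}\le Ke^{S_i+\beta r_{i^-}}.
\]

For a large constant $K_3$ depending only on $c$, put
\[
R_i=K_3^{-1}e^{-S_i-\beta r_{i^-}},\qquad R_i'=K_3e^{-S_i-r_i}.
\]
We claim that no two points of this type are at a distance $h\in(R_i',R_i]$. Suppose that two are. Since $r_i\le cn/2$, Lemma \ref{compare} applies at $m=m_i$. Apply Lemma \ref{two} at time $m$, with past length $m$ and order $p_i-1$. Using \eqref{ladder} and \eqref{depth}, we get
\[
h|v_m|\le2e^{-r_i}+K\delta h|v_m|+K\delta^{(m+1)/2}+(K\delta)^{\min(m+1,p_i)}.
\]
By \eqref{pm} and $r_i\le2p_i$, the last two terms are at most $e^{-r_i}$ for small $\delta$. So $h|v_m|\le Ke^{-r_i}$, which contradicts $h>R_i'$.

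By \eqref{S}, $R_{i^-}'\ge R_i$ for essential $i>1$. Cover the points of this type by at most $8/R_1$ intervals of length $R_1$. In each interval, they form a set of diameter at most $R_1'$. If $i$ is the next essential index, cover that set by at most $2R_1'/R_i$ intervals of length $R_i$, and continue. The resulting outer measure is at most
\[
4\prod_{i\text{ essential}}\frac{2R_i'}{R_i}=4\prod_{i\text{ essential}}2K_3^2e^{-cr_i/4}\le4(2K_3^2)^{4n/\log(1/3d)}e^{-c^4n/60},
\]
by \eqref{ess}. Choose $d$ small and sum over the types.
\end{proof}

\subsection{Proof of Theorem \ref{henon}}

We have already proved (iii). Choose $n_1\ge n_0$ with $\sum_{n\ge n_1}4e^{-\gamma n}\le\eta|I|/2$. Choose $c_1$ so small that, for each $a\in J$, the set of $x\in I$ with $|(Q_a^n)'(x)|\le2c_1e^{4cn}$ for some $n<n_1$ has measure at most $\eta|I|/2$. Choose $\vartheta\le c/10$ small enough for the arguments above and so that $10^{7\vartheta}\le e^{\gamma/2}$.

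The parameters of $\mathcal A$ at which $(C_n)$ is the first hypothesis to fail form at most $10^{7\vartheta n}$ parameter families. By Proposition \ref{LD}, their outer measure is at most $4e^{-\gamma n/2}$. There are none for $n\le n_2$. For large $n_2$, a positive-measure set of parameters therefore satisfies every $(C_n)$. Fix one of them.

\emph{Proof of (ii).} For small $\delta$, the points that fail before $n_1$ have measure at most $\eta|I|/2$, by the choice of $c_1$. Proposition \ref{LD} gives the same bound for those that fail later. All other points satisfy $|v_n|\ge c_1e^{4cn}$ for every $n$.

\emph{Proof of (i).} Suppose that an ergodic measure has exponent less than $c$. For some $L$ and $C$, the bounded function $\max\{L^{-1}\log\|DF_a^L\|,-C\}$ then has integral $c'<c$. Subadditivity and Birkhoff's theorem give an orbit with
\begin{equation}\label{slow}
\log\|A^{i+j,i}\|\le c'j+o(i+j).
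\end{equation}

Let $t_0=0$. Given $t_i$, start the vector $e$ at time $t_i$, and let $m_i\ge t_i$ maximize $|v_t|e^{-ct}$. The maximum exists by \eqref{slow}. Put $t_{i+1}=m_i+1$, $\ell_i=t_{i+1}-t_i$ and $\nu_i=\lfloor\ell_i/(3\vartheta)\rfloor\ge3\ell_i/c$.

Seen from time $m_i$, the orbit is $\nu_i$-critical. So $(C_{\nu_i})$ gives
\begin{equation}\label{restart}
|A^{t_{i+1}+\nu_i,\,t_{i+1}}e|\ge\tfrac14e^{4c\nu_i}.
\end{equation}
By the maximality of $m_{i+1}$, it follows that $5^{\ell_{i+1}}\ge\frac14e^{3c\nu_i}$. Hence $\ell_{i+1}\ge c\nu_i\ge3\ell_i$. Therefore $\nu_i\to\infty$ and $t_{i+1}\le2\ell_i\le\nu_i$. Now \eqref{restart} contradicts \eqref{slow}. \qed

\section{Chaotic Attractors of the Asymmetric Model}\label{s6}

We return to the notation of Section \ref{s3}.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Choice of parameters.} The given data determine $\beta$. Take $\delta$ from Theorem \ref{henon} with $\eta=1/200$ and $W=C[0,1]$. Take $N$, $r(a)$ and $\psi_a$ from Theorem \ref{renorm} with $\delta/2$. By Theorem \ref{return}, we can fix $H$ so large that
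\[
F_a=(\psi_a\times\mathrm{id})^{-1}\circ R_{r(a)}^N\circ(\psi_a\times\mathrm{id})
\]
satisfies the hypothesis of Theorem \ref{henon} for all $\rho\le\rho_0$ and $\nu\le e^{-H^2}$. We take $\rho_0=\mu_1/\mu_2$ in part (a) and $\rho_0=1/2$ in part (b).

Set $\Delta_0=\varepsilon_0/\mu_2$, with $\varepsilon_0$ as in \eqref{scal}. For part (a), scale the arrival rates so that $b\ge e^{H^2}$, and then choose $\alpha_1-\alpha_2$ so that \eqref{defH} holds. For part (b), equation \eqref{defH} with $\alpha_1=\alpha_2$ reads
\[
\rho(\beta b+\varepsilon_0\log b)=(1-\gamma)H.
\]
For all sufficiently small $\rho>0$, it has a solution $b\ge e^{H^2}$, which fixes the arrival rates.

Only the delay $\Delta=\xi\Delta_0$ now depends on $a$, and $d\Delta/da\ne0$. The parameters given by Theorem \ref{henon} thus correspond to a set of delays of positive measure. Fix one of them.

\emph{The attractor.} Let $\Sigma\subset\mathcal C$ be the set of functions whose present value lies on $\mathcal L$, with $x\in\psi_a(\operatorname{int}I)$ and $\|w\|<1$. Solutions cross $\Sigma$ transversally. By the last statement of Theorem \ref{renorm}, for large $H$ the first return to $\Sigma$ takes place after exactly $N$ bursts. Call the return map $\mathcal P$. Its return times lie between two positive constants.

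Let $\iota:\Sigma\to X$ be the map $\phi\mapsto(\psi_a^{-1}(x),w)$. Since $\iota(\phi)$ determines the future, there is a map $\jmath:X\to\Sigma$ with $\mathcal P=\jmath\circ\iota$ and $F_a=\iota\circ\jmath$. Both $\iota$ and $\jmath$ have bounded derivatives.

By the Arzel\`a--Ascoli theorem, $\jmath(X)$ has compact closure, and this closure lies in $\Sigma$. Let $\Lambda_0=\bigcap_n\overline{\mathcal P^n(\Sigma)}$, and let $\Lambda$ be the union of the orbits through $\Lambda_0$. Let $U$ be the set of initial functions whose solutions meet $\Sigma$ at a positive time. Then $\Lambda$ is compact and invariant. The set $U$ is open and forward invariant, contains $\Sigma$ and $\Lambda$, and is attracted to $\Lambda$.

On $\Sigma$ we have $A_2=\beta H(1+o(1))/\varepsilon<\beta b/\varepsilon_0$, so $q_2>0$. Since $Y<0$ and $(1-\gamma)/\rho-\beta=(1-\beta)/\rho$, we also have $A_1>h-A_2>0$, so $q_1>0$. Positivity is preserved by \eqref{model}.

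\emph{Property (A).} By Theorem \ref{henon}(iii) and compactness, every itinerary occurs under $\mathcal P^2$ in $\Lambda_0$. So $\mathcal P$ has entropy at least $\frac12\log2$ on $\Lambda_0$. The variational principle and Abramov's formula give (A).

\emph{Property (B).} Let $T_n$ be the $n$th return time. Then $D\mathcal P^n$ is $DS_{T_n}$ followed by projection along the flow onto the section, and this projection is uniformly bounded. Since $F_a^{n+1}=\iota\circ\mathcal P^n\circ\jmath$, the growth of $DF_a^n$ bounds the growth of $DS_{T_n}$ from below. For $T_{n-1}\le t\le T_n$, the norm $\|DS_t\|$ is at least a fixed multiple of $\|DS_{T_n}\|$.

An ergodic measure on $\Lambda$ induces one for $\mathcal P$, and hence, through $\iota$, one for $F_a$. Theorem \ref{henon}(i) gives (B), with $\chi$ equal to $c$ divided by the supremum of the return time.

\emph{Property (C).} The constant functions with value on $\mathcal L$ and $x\in\psi_a(\operatorname{int}I)$ form a line segment. For them, $w$ is the constant $e^{H^2/4}\xi g(Y)$, with $Y=-H^2+O(H)$. This constant and its derivative along the segment tend to zero as $H\to\infty$. So the segment lies in $\Sigma$, and its image under $\iota$ is a graph as in Theorem \ref{henon}(ii). The distortion of $\psi_a$ is at most $2$, so the exceptional set has relative length at most $2\eta=1/100$. The comparison of derivatives used for (B) now gives (C).
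\end{proof}

\section{Conclusion and Future Research}\label{s7}

Equal service rates reduce the two-queue model to a scalar equation with monotone feedback, and this is what rules out chaos. Any difference in service rates permits an open set of initial conditions with no stable equilibrium and no stable limit cycle among its long-run outcomes. For the parameters constructed here, small errors in measuring the initial queues can grow exponentially, even though demand is constant.

Several questions remain. Our proof is asymptotic, so it does not say how large the arrival rate or the delay must be before chaos appears, and we give no numerical example. We have not shown that the attractor is transitive or that it carries an SRB measure, which would describe the long-run distribution of the queue lengths. We also do not know whether chaos is possible when the preferences are equal and the service rates are close.

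\end{document}
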